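# A short proof that ERFDR accumulates at Bouligand stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olikier and Absil introduced ERFDR, a class of first-order methods for minimizing a function with locally Lipschitz continuous gradient over the real matrices of rank at most $r$, and showed that its accumulation points are Bouligand stationary. This paper derives their theorem, under the same assumptions, from one inequality that compares an iterate with an arbitrary feasible matrix. The inequality passes to the limit whatever the rank of the accumulation point. The proof needs no formula for the tangent cone, no manifold structure, no continuity of a stationarity measure, and no theory of sufficient-descent maps. The $O(1/\sqrt{i+1})$ rate, with its original constant, and the guarantees for the inexpensive subclass CRFDR are also recovered.

## 1. Introduction

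Let $m$, $n$, and $r<\min\{m,n\}$ be positive integers, and let $f:\mathbb R^{m\times n}\to\mathbb R$ be differentiable with $\nabla f$ locally Lipschitz continuous. The problem under study is

$$
\min_{X\in\mathcal V}f(X),\qquad \mathcal V:=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}X\le r\}. \tag{1.1}
$$

The usual measure of Bouligand stationarity (B-stationarity) for (1.1) can tend to zero along a sequence whose limit is not B-stationary [4, §2.2]. The ERFDR methods of Olikier and Absil [7] avoid this outcome by running a second line search, from a matrix of lower rank, when the $r$th singular value of the iterate is small. The main theorem of that paper [7, Theorem 4.2] asserts that all their accumulation points are B-stationary.

The proof in [7] adapts [6, Proposition 6.1]. Around each nonstationary point, it builds a neighborhood on which one iteration decreases $f$ by a fixed amount, and it then invokes the theory of sufficient-descent maps from [8, §3]. The construction has three cases, according to the ranks of the point and of the iterate. One case rests on the continuity of the Riemannian gradient on the fixed-rank manifold. The other two rest on an estimate derived from the explicit projection onto the tangent cone [12, §3]. Related methods are analyzed through the same local decrease property in [8] and, for tensors, in [1]. The author knows of no other proof of the theorem.

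This paper replaces that construction with the following inequality (Lemma 4.1). If $X$ ranges over a bounded set and $Y$ is the iterate that follows $X$, then

$$
\langle-\nabla f(X),W-X\rangle\le C\,\|W-X\|\Big(\sqrt{f(X)-f(Y)}+\|W-X\|\Big)\quad\text{for all }W\in\mathcal V. \tag{1.2}
$$

Tangent cones vary discontinuously, but none appears in (1.2). The matrix $W$ can be kept fixed while $X$ tends to an accumulation point, and the square root vanishes in the limit. What remains implies B-stationarity directly from the definition.

The reason for (1.2) is a cancellation. The matrix $W-X$ is tangent to $\mathcal V$ at $X$ up to an error of order $\|W-X\|^2/\sigma_r(X)$. The second line search forces $\|\nabla f(X)\|$ to be at most of order $\sqrt{f(X)-f(Y)}+\sigma_r(X)$. When the error is paired with the gradient, $\sigma_r(X)$ drops out.

The ingredients have antecedents. The bound on the error is a variant of [13, Lemma 4.1]. Bounds on the gradient in terms of $\sigma_r$ occur in the study of second-order critical points of factorized problems [3], [4, §3.4]. The limiting form of (1.2) says that the negative gradient is a proximal normal [11, Example 6.16], a property established for projected gradient descent in [9, 10]. Exploiting the control of the whole gradient at a rank-deficient matrix is the idea behind the algorithm itself [6, 7]. The line-search estimate and the summation that gives the rate are the standard ones, also used in [7]. The contribution is (1.2) and the proof that it provides.

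Section 2 collects the preliminaries. The ERFD map and the ERFDR algorithm are treated in Sections 3 and 4, and CRFDR in Section 5. Section 6 concludes.

## 2. Preliminaries

The Frobenius inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. The closed ball with center $X$ and radius $\rho$ is $B[X,\rho]$, and $P_{\mathcal S}(X)$ is the set of points of $\mathcal S$ nearest to $X$. Beyond elementary analysis and linear algebra, the proofs rely only on the textbook inequalities (2.1) and (2.2).

By compactness, $\nabla f$ is bounded and Lipschitz continuous on every closed ball. If $L$ is a Lipschitz constant on such a ball, then all $X,Y$ in the ball satisfy [5, Lemma 1.2.3]

$$
|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|\le\tfrac L2\|Y-X\|^2. \tag{2.1}
$$

### 2.1. Singular values

The $r$th largest singular value $\sigma_r$ satisfies, for all $X,W\in\mathbb R^{m\times n}$ [2, Corollary 8.6.2],

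$$
|\sigma_r(X)-\sigma_r(W)|\le\|X-W\|. \tag{2.2}
$$

The Moore–Penrose inverse $W^\dagger$ satisfies $WW^\dagger W=W$, and $WW^\dagger$ and $W^\dagger W$ are orthogonal projectors. For $W\in\mathcal V$, the product $\sigma_r(W)\|W^\dagger\|_2$ equals $1$ if $\operatorname{rank}W=r$ and $0$ otherwise.

### 2.2. Tangents and stationarity

A matrix $Z$ is *tangent* to $\mathcal V$ at $X\in\mathcal V$ if $(W_j-X)/t_j\to Z$ for some $W_j\in\mathcal V$ with $W_j\to X$ and some $t_j>0$. The tangents form a closed cone $T(X)$. The point $X$ is *B-stationary* if $\langle\nabla f(X),Z\rangle\ge0$ for all $Z\in T(X)$.

If $\mathcal C$ is a closed cone and $G\in P_{\mathcal C}(H)$, then

$$
\langle H,G\rangle=\|G\|^2,\qquad \|G\|=\max\{\langle H,Z\rangle\mid Z\in\mathcal C,\ \|Z\|\le1\}. \tag{2.3}
$$

Indeed, on the ray spanned by a unit matrix $Z$, the point nearest to $H$ is $tZ$ with $t=\max\{\langle H,Z\rangle,0\}$. Its squared distance to $H$ is $\|H\|^2-t^2$, so projecting onto $\mathcal C$ amounts to maximizing $t$.

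The stationarity measure $\mathrm s(X)$ is the norm of any projection of $-\nabla f(X)$ onto $T(X)$. By (2.3),

$$
\mathrm s(X)=\max\{\langle-\nabla f(X),Z\rangle\mid Z\in T(X),\ \|Z\|\le1\}. \tag{2.4}
$$

In particular, $X$ is B-stationary exactly when $\mathrm s(X)=0$.

The next two propositions contain all the geometry that is needed. The first is a crude form of [12, Corollary 3.3], proven by the rank-one argument found in [4, §2.1].

**Proposition 2.1.** *If $\operatorname{rank}X<r$, then $\|\nabla f(X)\|^2\le mn\,\mathrm s(X)^2$.*

*Proof.* Changing one entry of $X$ raises its rank by at most one, so every matrix with a single nonzero entry is tangent. By (2.4), each entry of $\nabla f(X)$ has absolute value at most $\mathrm s(X)$. ∎

The second is a variant of [13, Lemma 4.1] that holds for all pairs of feasible matrices.

**Proposition 2.2.** *Let $X,W\in\mathcal V$. Set $E:=W-X$, $P:=I-XX^\dagger$, $Q:=I-X^\dagger X$, and $N:=PEQ$. Then $E-N\in T(X)$, both $E-N$ and $N$ have norm at most $\|E\|$, and*

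$$
\sigma_r(X)\|N\|\le2\|E\|^2. \tag{2.5}
$$

*Proof.* The map $E\mapsto PEQ$ is an orthogonal projection, which gives the two norm bounds. With $A:=PEX^\dagger$ and $B:=X^\dagger E$, it holds that $E-N=AX+XB$. This matrix is tangent, being the velocity at $t=0$ of the curve $(I+tA)X(I+tB)$ in $\mathcal V$. Finally, $PX=0$ and $XQ=0$ imply

$$
N=PWQ=(PW)W^\dagger(WQ)=(PE)W^\dagger(EQ).
$$

Hence $\sigma_r(W)\|N\|\le\|E\|^2$, and (2.2) gives $\sigma_r(X)\|N\|\le(\sigma_r(W)+\|E\|)\|N\|\le2\|E\|^2$. ∎

## 3. The ERFD map

This section recalls the line search of [7, Algorithm 3.1] and bounds the decrease that it achieves. The parameters $0<\underline\alpha\le\overline\alpha<\infty$, $\beta,c\in(0,1)$, $\kappa_1\in(0,\frac12]$, and $\kappa_2\in(0,1]$ are fixed from now on.

**Algorithm 3.1 (ERFD map).** Input: $X\in\mathcal V$.

1. Select $G$ such that $X+\alpha G\in\mathcal V$ for all $\alpha\in[0,\overline\alpha]$ and
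$$
\langle-\nabla f(X),G\rangle\ge\max\{\kappa_1\mathrm s(X)^2,\ \kappa_2\|G\|^2\}. \tag{3.1}
$$
2. Select $\alpha\in[\underline\alpha,\overline\alpha]$.
3. As long as $f(X+\alpha G)>f(X)+c\alpha\langle\nabla f(X),G\rangle$, replace $\alpha$ with $\beta\alpha$.
4. Output $X+\alpha G$.

The set of possible outputs is denoted by $\mathrm{ERFD}(X)$. Proposition 3.1 is the classical estimate for Armijo backtracking, with the same constant as in [7, Corollary 3.2].

**Proposition 3.1.** *Let $\mathcal K\subseteq\mathcal V$ be bounded. Take a closed ball containing $B[X,\frac{\overline\alpha}{\kappa_2}\|\nabla f(X)\|]$ for all $X\in\mathcal K$, and a Lipschitz constant $L$ of $\nabla f$ on it. With the convention $1/0=\infty$, set*

$$
\gamma:=c\kappa_1\min\Big\{\underline\alpha,\ \frac{2\beta\kappa_2(1-c)}{L}\Big\}>0. \tag{3.2}
$$

*For every input $X\in\mathcal K$, Algorithm 3.1 terminates, and its output $\tilde X$ satisfies $f(X)-f(\tilde X)\ge\gamma\,\mathrm s(X)^2$.*

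*Proof.* Let $d:=\langle-\nabla f(X),G\rangle$. Since $\kappa_2\|G\|^2\le d\le\|\nabla f(X)\|\|G\|$, all trial points lie in the ball. By (2.1),

$$
f(X)-f(X+\alpha G)\ge\alpha d\Big(1-\frac{L\alpha}{2\kappa_2}\Big).
$$

Thus every trial step size $\alpha\le2\kappa_2(1-c)/L$ is accepted. The accepted step size is either the initial one or $\beta$ times a rejected one, so it is at least $\gamma/(c\kappa_1)$. The decrease is therefore at least $c\alpha d\ge\gamma\,\mathrm s(X)^2$. ∎

## 4. The ERFDR algorithm and its convergence

Algorithm 4.1 restates [7, Algorithms 4.1 and 4.2]. It has one more parameter, $\Delta\in(0,\infty)$.

**Algorithm 4.1 (ERFDR).** Input: $X_0\in\mathcal V$. For $i=0,1,\dots$, stop if $\mathrm s(X_i)=0$, and otherwise do the following.

1. Select $\Delta_i\in[\Delta,\infty)$ and a candidate in $\mathrm{ERFD}(X_i)$.
2. If $0<\sigma_r(X_i)\le\Delta_i$, select a matrix $\hat X_i$ nearest to $X_i$ among those of rank $r-1$, and a second candidate in $\mathrm{ERFD}(\hat X_i)$.
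3. Let $X_{i+1}$ be a candidate with the smallest value of $f$.

The analysis uses two properties of consecutive iterates $X:=X_i$ and $Y:=X_{i+1}$.

- **(P1)** Some point of $\mathrm{ERFD}(X)$ has cost at least $f(Y)$.
- **(P2)** If $\sigma_r(X)\le\Delta$, then there is $\hat X$ with $\operatorname{rank}\hat X<r$ and $\|\hat X-X\|\le\sigma_r(X)$ such that some point of $\mathrm{ERFD}(\hat X)$ has cost at least $f(Y)$.

In (P2), take $\hat X:=X$ if $\sigma_r(X)=0$, and $\hat X:=\hat X_i$ otherwise. The distance bound holds because deleting the $r$th term of a singular value decomposition of $X$ leaves a matrix of rank $r-1$ at distance $\sigma_r(X)$. By (P1) and Proposition 3.1, $f$ strictly decreases at every iteration.

### 4.1. Convergence analysis

Lemma 4.1 establishes the inequality announced in the introduction.

**Lemma 4.1.** *For every bounded set $\mathcal K\subseteq\mathcal V$, there is $C\in(0,\infty)$ such that (1.2) holds for all $X\in\mathcal K$ and $Y\in\mathcal V$ satisfying (P1) and (P2).*

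*Proof.* Let $\mathcal B$ be a closed ball containing all points within distance $\Delta$ of $\mathcal K$, and let $\gamma$ be given by Proposition 3.1 for the bounded set $\mathcal B\cap\mathcal V$. Choose $M\ge\max\{1,mn/\gamma\}$ so large that, on $\mathcal B$, the gradient is $M$-Lipschitz and has norm at most $M\Delta$.

Write $\delta:=\sqrt{f(X)-f(Y)}$ and $\sigma:=\sigma_r(X)$. The two line searches yield, respectively,

$$
\mathrm s(X)\le M\delta,\qquad\|\nabla f(X)\|\le3M(\delta+\sigma). \tag{4.1}
$$

The first bound follows from (P1) and Proposition 3.1. The second holds by the choice of $M$ if $\sigma>\Delta$. If $\sigma\le\Delta$, take $\hat X\in\mathcal B$ from (P2) and set $g:=\|\nabla f(\hat X)\|$. Propositions 2.1 and 3.1, followed by (2.1), give

$$
g^2\le M\big(f(\hat X)-f(Y)\big)=M\big(\delta^2+f(\hat X)-f(X)\big)\le M\delta^2+Mg\sigma+\tfrac12M^2\sigma^2.
$$

As $Mg\sigma\le\frac12g^2+\frac12M^2\sigma^2$, it follows that $g^2\le2M\delta^2+2M^2\sigma^2$, so $g\le2M(\delta+\sigma)$. Since $\|\nabla f(X)\|\le g+M\sigma$, this proves (4.1).

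Now let $W\in\mathcal V$, and take $E=W-X$ and $N$ from Proposition 2.2. By (2.4), (4.1), and that proposition,

$$
\begin{aligned}
\langle-\nabla f(X),E\rangle
&\le\mathrm s(X)\|E-N\|+\|\nabla f(X)\|\|N\|\\
&\le M\delta\|E\|+3M\big(\delta\|N\|+\sigma\|N\|\big)\\
&\le4M\delta\|E\|+6M\|E\|^2.
\end{aligned}
$$

Hence (1.2) holds with $C:=6M$. ∎

The main theorem follows by taking a limit.

**Theorem 4.2** ([7, Theorem 4.2])**.** *If Algorithm 4.1 stops, then its last iterate is B-stationary for (1.1). Otherwise, every accumulation point of its iterates is B-stationary for (1.1).*

*Proof.* The first assertion is the stopping criterion. For the second, let $X_{i_k}\to X_*$; then $X_*\in\mathcal V$ because $\mathcal V$ is closed. The decreasing sequence $(f(X_i))$ has a convergent subsequence, so $f(X_i)-f(X_{i+1})\to0$. Apply Lemma 4.1 with $\mathcal K:=\{X_{i_k}\mid k\ge0\}$, and let $k\to\infty$ in (1.2) with $W$ fixed. This gives

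$$
\langle-\nabla f(X_*),W-X_*\rangle\le C\|W-X_*\|^2\quad\text{for all }W\in\mathcal V.
$$

For a tangent $Z=\lim_j(W_j-X_*)/t_j$, substitute $W:=W_j$ and divide by $t_j$. The right-hand side tends to $C\|Z\|\cdot0=0$, so $\langle\nabla f(X_*),Z\rangle\ge0$. ∎

The accompanying rate requires only Proposition 3.1 and the summation already used in [7].

**Theorem 4.3** ([7, Theorem 4.3])**.** *Let $(X_i)$ be an infinite sequence generated by Algorithm 4.1, and let $(X_{i_l})$ be a bounded subsequence. Set*

$$
\rho:=\sup_l\Big(\|X_{i_l}-X_0\|+\frac{\overline\alpha}{\kappa_2}\|\nabla f(X_{i_l})\|\Big),\qquad F:=f(X_0)-\inf_lf(X_{i_l}),
$$

*and define $\gamma$ by (3.2), with $L$ the least Lipschitz constant of $\nabla f$ on $B[X_0,\rho]$. Then $\mathrm s(X_{i_l})\to0$ and, for all $k\ge0$,*

$$
\sum_{l=0}^k\mathrm s(X_{i_l})^2<\frac F\gamma,\qquad\min_{0\le l\le k}\mathrm s(X_{i_l})<\sqrt{\frac{F}{\gamma(k+1)}}. \tag{4.2}
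$$

*At every accumulation point of $(X_i)$, the value of $f$ is $\inf_lf(X_{i_l})$. If the whole sequence is bounded, as happens when $\{X\in\mathcal V\mid f(X)\le f(X_0)\}$ is bounded, then, with $i_l:=l$ and for every $\varepsilon>0$, some index $i\le\lceil F/(\gamma\varepsilon^2)\rceil-1$ satisfies $\mathrm s(X_i)\le\varepsilon$.*

*Proof.* Boundedness makes $\rho$ and $F$ finite, and the ball $B[X_0,\rho]$ is admissible in Proposition 3.1 for $\mathcal K:=\{X_{i_l}\mid l\ge0\}$. By (P1) and monotonicity,

$$
\gamma\,\mathrm s(X_{i_l})^2\le f(X_{i_l})-f(X_{i_{l+1}}).
$$

The right-hand sides for $l=0,\dots,k$ sum to less than $F$ because $f$ strictly decreases along the sequence. This gives (4.2), and hence $\mathrm s(X_{i_l})\to0$. The decreasing sequence $(f(X_i))$ tends to $\inf_lf(X_{i_l})$, which by continuity is the value of $f$ at each accumulation point. The last assertion is (4.2) with $k+1:=\lceil F/(\gamma\varepsilon^2)\rceil$. ∎

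### 4.2. On the link with projected gradient descent

Lemma 4.1 also shows that an iteration can make little progress only if a projected gradient step from the same point would be short, although that step is never computed.

**Corollary 4.4.** *In the setting of Lemma 4.1, let $\tau:=1/(4C)$. Then every $W\in P_{\mathcal V}(X-\tau\nabla f(X))$ satisfies $\|W-X\|^2\le f(X)-f(Y)$.*

*Proof.* Since $X\in\mathcal V$, it holds that $\|W-X+\tau\nabla f(X)\|\le\|\tau\nabla f(X)\|$. With $e:=\|W-X\|$, squaring and applying (1.2) gives

$$
e^2\le2\tau\langle-\nabla f(X),W-X\rangle\le\tfrac12e\big(\sqrt{f(X)-f(Y)}+e\big).
$$

Thus $e\le\sqrt{f(X)-f(Y)}$. ∎

## 5. The CRFD map and the CRFDR algorithm

The CRFD map [7, Definition 6.3] is Algorithm 3.1 with the following choice of $G$, where $H:=-\nabla f(X)$.

- If $\operatorname{rank}X=r$, then $G$ is whichever of $XX^\dagger H$ and $HX^\dagger X$ has the larger norm, ties being broken arbitrarily.
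- If $\operatorname{rank}X<r$, then $G\in P_{\mathcal C}(H)$. Here $\mathcal C$ is a closed cone of matrices of rank at most $r-\operatorname{rank}X$, onto which every unit matrix has projections of squared norm at least $\kappa_1$.

The definition in [7] also asks that projecting onto $\mathcal C$ be cheap, which plays no role in convergence. The matrices with at most one nonzero entry, row, or column form suitable cones for $\kappa_1=1/(mn)$, $1/m$, or $1/n$, respectively. CRFDR is Algorithm 4.1 run with the CRFD map. Proposition 5.1 checks that it belongs to the class analyzed above, again without a formula for $T(X)$.

**Proposition 5.1.** *The direction $G$ meets the requirements of step 1 of Algorithm 3.1. Consequently, Theorems 4.2 and 4.3 apply to CRFDR.*

*Proof.* In both cases, $G$ is a projection of $H$ onto a closed cone (a linear subspace in the first case), so $\langle H,G\rangle=\|G\|^2\ge\kappa_2\|G\|^2$. It remains to verify feasibility and $\|G\|^2\ge\kappa_1\mathrm s(X)^2$.

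If $\operatorname{rank}X<r$, then $X+\alpha G\in\mathcal V$ because the rank is subadditive. Moreover, (2.3) and (2.4) give $\|G\|^2\ge\kappa_1\|H\|^2\ge\kappa_1\mathrm s(X)^2$.

If $\operatorname{rank}X=r$, then $X+\alpha G$ has $X$ as a left or right factor, so it lies in $\mathcal V$. Given a tangent $Z=\lim_j(W_j-X)/t_j$, apply (2.5) to $W_j$ and divide by $t_j$. Since $\sigma_r(X)>0$, the limit gives $PZQ=0$, hence $\langle H,Z\rangle=\langle H-PHQ,Z\rangle$. By (2.4),

$$
\mathrm s(X)^2\le\|H-PHQ\|^2=\|XX^\dagger H\|^2+\|PHX^\dagger X\|^2\le2\|G\|^2.
$$

This suffices because $\kappa_1\le\frac12$. ∎

## 6. Conclusion

The convergence theorem of [7] follows, for all parameters and all choices that ERFDR allows, from inequality (1.2). The first line search controls the slope of $f$ along tangents. The second controls the whole gradient up to a multiple of $\sigma_r(X)$, which is what the curvature bound (2.5) requires. Since (1.2) is uniform on bounded sets, accumulation points of full and of deficient rank are handled by the same passage to the limit.
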